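# In Which Degrees Does the Best-Fitting Bézier Curve Typically Exist?

Claude

*Autonomous unpublished manuscript*

Polynomial parametric (Bézier) curves are routinely fitted to unordered point clouds by minimizing squared geometric distances. We prove that, in every dimension $N\ge2$, the best-fitting curve of degree at most $d$ exists for an open dense set of data distributions (with finite second moments, in the quadratic Wasserstein metric) if and only if $d=1,2,3,4$, or $6$. In every other degree it fails to exist for a nonempty open set of distributions and, almost surely, for all sufficiently large samples from any one of them.

## 1. Introduction

Designers, engineers, and statisticians often summarize a cloud of points $P_1,\dots,P_n\in\mathbb R^N$ by a polynomial curve $\Gamma(t)=A_0+A_1t+\dots+A_dt^d$. The arcs of such curves are the Bézier curves of computer aided design. The geometric fit minimizes

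$$\mathcal F(\Gamma)=\sum_{i=1}^n[\operatorname{dist}(P_i,\Gamma)]^2.\tag{1.1}$$

No order and no parameter values are prescribed for the points. We let $t$ run over all of $\mathbb R$. The nearest points lie on a bounded arc, so a best curve exists exactly when a best Bézier arc does.

Algorithms for (1.1) and its variants have been developed for decades [1–3]. In statistics the same objective appears in the theory of principal curves [4], where existence of a minimizer is secured by bounding the length [5]. Without such a bound the model is not compact, and the infimum need not be attained. Nievergelt analyzed this for circles and conics [6, 7].

Chernov, Huang, and Ma [8] proved that a best fit always exists once all limit objects are added to the model. They called a model *sufficient* if the added objects are needed with probability zero, and *deficient* otherwise. Circles are sufficient [9], while ellipses are deficient [8]. To understand large samples, they also fitted conics numerically to probability distributions. A similar contrast is known for tensors, where best low-rank approximations can fail to exist with positive probability over $\mathbb R$ [10], but not over $\mathbb C$ [11].

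We know of no such results for Bézier curves of higher degree. Ellipses are singled out among conics by an inequality, and data can push the fit against it. The coefficients of a Bézier curve obey no inequality, so one might expect these curves to behave like circles. Table 1 shows what actually happens, in every dimension $N\ge2$.

**Table 1.** Existence of the best-fitting curve of degree at most $d$.

| $d$ | For all data | For almost every sample of each size | For an open dense set of distributions |
|---|---|---|---|
| $1$ | Yes | Yes | Yes |
| $2,3,4,6$ | No | No | Yes |
| $5$ and all $d\ge7$ | No | No | No |

The last column is our main result; precise statements are in Section 2. In practical terms, large samples from a typical distribution have a best-fitting cubic. For quintics there are smooth positive densities for which large samples almost surely have no best fit. The control points of every minimizing sequence of arcs then diverge, and a small change in the density does not help. The difficulty disappears in degree six and returns in all higher degrees.

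The reason is that a polynomial curve can split into several curves of smaller degrees. What matters is whether the splitting can be undone in two opposite directions or only in one. Over $\mathbb C$, such splittings and the relations $q_j^{d_j}=\varepsilon$ used below are familiar from the enumerative geometry of curves tangent to a hyperplane [12–14]. We need their real form, including all signs, and derive it directly. We also use the megaspace of Malinvaud [15] and Chernov [8, 9]. Rational curves, splines, and ordered data are not treated here.

## 2. Typical Data

Fix $N\ge2$. A *curve* is a nonconstant polynomial map $\mathbb R\to\mathbb R^N$, identified with its image when distances are measured. Let $\mathbb M_d$ be the collection of curves of degree at most $d$. All distributions are probability measures on $\mathbb R^N$ with finite second moments. As in [8, Section 7], put

$$\mathcal F_\mu(S)=\int[\operatorname{dist}(P,S)]^2\,d\mu(P),\qquad \mathcal F^*_\mu=\inf_{\Gamma\in\mathbb M_d}\mathcal F_\mu(\Gamma).$$

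We compare distributions by the Wasserstein metric $W_2(\mu,\nu)=\inf(\mathbb E|X-Y|^2)^{1/2}$, where $X$ and $Y$ have laws $\mu$ and $\nu$. For every nonempty set $S$,

$$\bigl|\mathcal F_\mu(S)^{1/2}-\mathcal F_\nu(S)^{1/2}\bigr|\le W_2(\mu,\nu).\tag{2.1}$$

**Definition 2.1.** A distribution is *stably solvable* in degree $d$ if every distribution in some neighborhood of it has a best-fitting curve in $\mathbb M_d$. It is *stably unsolvable* if, in some neighborhood, no distribution has one.

Both properties define open sets.

**Theorem 2.2** (classification of degrees). *Let $N\ge2$ and $d\ge1$.*

*(a) If $d\in\{1,2,3,4,6\}$, every distribution is a limit of stably solvable ones, simultaneously in $W_2$ and in total variation.*

*(b) For every other $d$ there exist stably unsolvable distributions.*

### Large Samples

The empirical distribution of an independent sample from $\mu$ converges to $\mu$ in $W_2$ almost surely, because it converges weakly and its second moments converge. So if $\mu$ is stably solvable, then almost surely (1.1) has a minimizer for all large $n$. If $\mu$ is stably unsolvable, then almost surely (1.1) has no minimizer for any large $n$. Convolution with a narrow normal law preserves both properties, so both can be realized by smooth positive densities.

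### Samples of Fixed Size

In a fixed sample a single outlier can destroy the best fit. For this reason sufficiency in the sense of [8] does not distinguish between the degrees $d\ge2$.

**Theorem 2.3** (deficiency). *If $N\ge2$, $d\ge2$, and $n\ge d^2+2$, then (1.1) has no minimizer in $\mathbb M_d$ for a nonempty open set of samples in $\mathbb R^{Nn}$.*

Throughout, $K=d^2+1$, and $C$ denotes positive constants. We write $\mathcal P=(P_1,\dots,P_n)\in\mathbb R^{Nn}$ for a *megapoint*, and $\nu_{\mathcal P}$ for its empirical distribution. The index of a sequence is usually suppressed.

## 3. Limits of Polynomial Curves

### Motivating Example

As $\varepsilon\to0$, the parabola $(t,(t^2-1)/\varepsilon)$ approaches two vertical lines. They appear under the substitutions $t=\pm1+\varepsilon u/2$. Every limit can be found by substitutions of this kind.

### Configurations

A *configuration* is a tuple of curves $S=(\gamma_1,\dots,\gamma_r)$, $r\ge1$. We also write $S$ for their union. Let

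$$\gamma_j(u)=a_ju^{d_j}+c_ju^{d_j-1}+\cdots,\qquad a_j\ne0.$$

We call $a_j$ the *leading vector*. A *chart* is a substitution $t=\tau+su$ with $s\neq0$, and $\tau$ is its *center*.

**Definition 3.1.** A sequence $\Gamma\in\mathbb M_d$ *tends to* $S$ if there are sequences of charts $t=\tau_j+s_ju_j$ such that

$$\Gamma(\tau_j+s_ju)\to\gamma_j(u)\ \text{ coefficientwise},\qquad \delta:=\max_{j\ne k}\frac{|s_j|}{|\tau_j-\tau_k|}\to0.\tag{3.1}$$

Then $S$ is called a *$d$-limit*. The limit is *complete* if $\min_j|u_j(t)|$ stays bounded whenever $\Gamma(t)$ does.

For a complete limit, $\operatorname{dist}(P,\Gamma)\to\operatorname{dist}(P,S)$ for every $P$. For any limit, $\limsup\operatorname{dist}(P,\Gamma)\le\operatorname{dist}(P,S)$. We record three further facts.

*Counting roots.* Choose a linear form $\ell$ with all $\ell(a_j)\ne0$. By Hurwitz's theorem, exactly $d_j$ complex roots of $\ell\circ\Gamma$ stay bounded in chart $j$. These groups of roots are disjoint because $\delta\to0$. Hence $\sum d_j\le d$.

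*Repeated limits.* Suppose that, in a sequence of $d$-limits, some of the components tend to certain configurations. Composing charts and taking a diagonal sequence shows that these configurations together form a $d$-limit.

*Adding a point.* Let $\Gamma\in\mathbb M_{d-1}$ tend to $S$, and let $P\in\mathbb R^N$. The curves

$$(1-st)\Gamma(t)+stP\tag{3.2}$$

have degree at most $d$ and pass through $P$. They still tend to $S$ if $s\to0$ fast enough.

**Lemma 3.2** (compactness). *A sequence in $\mathbb M_d$ whose members all meet a fixed bounded set has a subsequence with a complete limit.*

*Proof.* Choose $\tau$ with $\Gamma(\tau)$ bounded. Choose $s>0$ so that the largest nonconstant coefficient of $\Gamma(\tau+su)$ has norm one. A subsequence converges in this chart to a curve.

If the charts found so far are not complete, then along a subsequence there are $\tau$ with $\Gamma(\tau)$ bounded and $|\tau-\tau_j|/|s_j|\to\infty$ for all $j$. Construct a new chart at $\tau$ in the same way. If $|\tau-\tau_j|/s$ were bounded along a subsequence, chart $j$ would shrink to a point in the new chart, and $\gamma_j$ would be constant. So (3.1) holds for the enlarged family. The process stops because $\sum d_j\le d$. ∎

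**Theorem 3.3** (existence among limits). *The minimum of $\mathcal F_\mu$ over all $d$-limits is attained and equals $\mathcal F_\mu^*$.*

*Proof.* For curves meeting a fixed bounded set, $\operatorname{dist}(P,\Gamma)^2\le C(1+|P|^2)$. Fatou's lemma therefore gives $\mathcal F^*_\mu\le\mathcal F_\mu(S)$ for every $d$-limit. A minimizing sequence meets a bounded set. By dominated convergence, the complete limit of a subsequence attains $\mathcal F_\mu^*$. ∎

We call the minimizers *optimal configurations*. The best-fitting curve exists exactly when some optimal configuration has one component.

## 4. Gluing

We now determine which configurations are $d$-limits. For distinct centers $\tau_j$ put

$$\Pi(t)=\prod_j(t-\tau_j)^{d_j},\qquad \Pi_j(t)=\frac{\Pi(t)}{(t-\tau_j)^{d_j}},\qquad M_j(t)=\frac{\Pi_j(t)}{\Pi_j(\tau_j)}.$$

**Definition 4.1.** A *skeleton* of $S$ is a curve $\Lambda$ together with charts, having distinct centers, in which

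$$\Lambda(\tau_j+s_ju)=a_ju^{d_j}+g_ju^{d_j+1}+\text{higher powers}.$$

Equivalently, $\Lambda=\Pi w$ for a polynomial map $w$ with

$$a_j=s_j^{d_j}\,\Pi_j(\tau_j)\,w(\tau_j).\tag{4.1}$$

Write $\gamma_j^\flat(u)=\gamma_j(u)-a_ju^{d_j}$. A skeleton determines the *glued curve*

$$\Gamma(t)=\Lambda(t)+\sum_jM_j(t)\,\gamma_j^\flat(u_j),\qquad u_j=\frac{t-\tau_j}{s_j}.\tag{4.2}$$

It has the same degree and leading vector as $\Lambda$.

If real numbers $q_j$ satisfy $q_j^{d_j}=\varepsilon\ne0$, then $\Lambda/\varepsilon$, with scales $q_js_j$, is another skeleton. Denote its glued curve by $\Gamma_\varepsilon$. As $q=\max|q_j|\to0$,

$$\Gamma_\varepsilon(\tau_k+q_ks_ku)=\gamma_k(u)+q_kg_ku^{d_k+1}+\sum_jq_jE_{kj}(u)+O(q^2),\tag{4.3}$$

where the $E_{kj}$ are fixed polynomial maps of degree at most $d_k$. Indeed, in chart $k$ we have $M_k=1+q_ks_kM_k'(\tau_k)u+O(q^2)$. For $j\ne k$, we have $M_j=\varepsilon u^{d_k}(\text{const}+O(q))$ and $\gamma_j^\flat(u_j)=q_j^{1-d_j}(\text{const}+O(q))$.

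**Theorem 4.2** (description of limits). *A configuration is a $d$-limit if and only if its tuple of leading vectors is a limit of tuples of the form (4.1) with $\deg w\le d-\sum d_j$. In particular, the lower coefficients play no role.*

*Proof.* Sufficiency follows from (4.3) and repeated limits.

Conversely, let $\Gamma$ tend to $S$. Let $Y_j(u_j)$ be the monic factor of $\ell\circ\Gamma$ formed by the $d_j$ roots that stay bounded in chart $j$. For $0\le m<d_j$, the polynomial

$$\chi_{jm}=\frac{(\ell\circ\Gamma)\,u_j^m}{\ell(a_j)\,Y_j(u_j)}$$

has degree less than $d$. It tends to $u^m$ in chart $j$ and to zero in the other charts. So the matrix of the coefficients of orders less than $d_k$ of these polynomials, in all charts $k$, tends to the identity.

Hence there is a combination of the $\chi_{jm}$, with vector coefficients, that matches $\Gamma$ in all these orders. It tends to $\gamma_k^\flat$ in chart $k$. Subtracting it from $\Gamma$ leaves a skeleton of degree at most $d$ for leading vectors that tend to the $a_k$. ∎

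### Cost and Signs

Let $\rho$ be the dimension of the span of the leading vectors, and put

$$\operatorname{cost}(S)=\sum_jd_j+\rho-1.$$

For degrees $(d_1,d_2,d_3)=(1,2,2)$ we will meet the condition

$$\langle a_1\wedge a_2,\ a_1\wedge a_3\rangle\ge0.\tag{4.4}$$

**Lemma 4.3.** *(a) Every configuration is a $(\sum d_j+r-1)$-limit.*

*(b) Let $\rho=1$. If some degree is odd, or all $a_j$ point the same way, then $S$ is a $\operatorname{cost}(S)$-limit.*

*(c) Let $\rho=2$, or let $\rho=3$ and $r\le4$. If at most one degree is even, then $S$ is a $\operatorname{cost}(S)$-limit. If in addition any $\rho$ of the $a_j$ are independent, then $S$ has a skeleton of degree $\operatorname{cost}(S)$ with $g_j\wedge a_j\ne0$ for all $j$. Such a skeleton also exists for degrees $(1,2,2)$ when $\rho=2$, the $a_j$ are pairwise independent, and (4.4) holds.*

*(d) A $d$-limit has cost at most $d$. If its degrees are all even and add up to $d$, then all $a_j$ point the same way. A $6$-limit of degrees $(1,2,2)$ satisfies (4.4).*

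*Proof.* Suppose that $a_j=\sigma_j\Pi_j(\tau_j)w(\tau_j)$ with real $\sigma_j\ne0$. Then (4.1) can be solved for the $s_j$ exactly when $\sigma_j>0$ for all even $d_j$. For degrees $(1,2,2)$ and affine $w$ we also have

$$a_1\wedge a_j=\sigma_j(\tau_j-\tau_1)^2(\tau_2-\tau_3)^2\;a_1\wedge w',\qquad j=2,3.\tag{4.5}$$

For (a), find $w$ by interpolation.

For (b), take $w$ constant. If some degree is odd, place the centers of odd degree first. The product of their factors in $\Pi$ takes both signs, so each center of even degree can be placed where it has the required sign. If all degrees are even, every $\Pi_j(\tau_j)$ is positive.

For (c), assume first that any $\rho$ of the $a_j$ are independent. Their directions are distinct points of a projective line, or at most four points in general position in a projective plane. So they are the directions of vectors $w(\tau_j)$, where $w(t)=L(1,t,\dots,t^{\rho-1})$ and $L$ is an injective linear map. Since $w\wedge w'$ never vanishes, $g_j\wedge a_j\neq0$ for any choice of scales. A single sign condition can be met by replacing $w$ with $-w$. For degrees $(1,2,2)$, (4.4) and (4.5) give $\sigma_2\sigma_3>0$, so both conditions can be met. The first assertion of (c) now follows by approximation.

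For (d), use Theorem 4.2. The vectors (4.1) span at most $\deg w+1$ dimensions. The two sign conditions follow from (4.1) and (4.5). All three properties pass to limits. ∎

### Rigidity

A curve is *proper* if it is birational onto its complex Zariski closure. By the polynomial form of Lüroth's theorem [16, Section 1.2], all curves with a given closure have the form $\gamma\circ p$, with one proper curve $\gamma$ and real polynomials $p$. A configuration is *reduced* if its components are proper and have distinct closures.

**Lemma 4.4.** *Let $S$ be reduced and of cost $d$. A $d$-limit that contains $K$ distinct points of each component of $S$ equals $S$, up to order and affine changes of parameters.*

*Proof.* By Bézout's theorem, the components of the $d$-limit whose closures differ from that of $\gamma_j$ meet $\gamma_j$ in at most $d^2$ points altogether. So the $d$-limit has a component $\gamma_j\circ p_j$ for every $j$. A further component, or a nonlinear $p_j$, would make its cost exceed $d$. ∎

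### Parallel Leading Vectors

Suppose that $a_j=\lambda_jv$ with $|v|=1$, and that the skeleton is $\Lambda=\alpha\Pi v$ with $\alpha\in\mathbb R$. Then $\lambda_j=\alpha s_j^{d_j}\Pi_j(\tau_j)$, and (4.2) becomes

$$\Gamma=y\Bigl[v+\sum_k\psi_k(u_k)\Bigr],\qquad y=\alpha\Pi=\lambda_jM_ju_j^{d_j},\qquad \psi_k(u)=\frac{\gamma_k^\flat(u)}{\lambda_ku^{d_k}}.\tag{4.6}$$

The next lemma says how gluing turns the components.

**Lemma 4.5** (turning formula). *Suppose that the coefficients of the $\gamma_j$ and the numbers $1/\lambda_j$ stay bounded, and that $\delta\to0$. There are numbers $\kappa_j=O(\delta)$ and polynomial maps $D_j=O(\delta)$ of degree at most $d_j$ such that, for bounded $u$,*

$$\Gamma\bigl(\tau_j+s_j(u-\kappa_ju^2/d_j)\bigr)=\gamma_j(u)+D_j(u)+O(\delta^2).\tag{4.7}$$

*For fixed curves and centers, $D_j$ is linear in $(s_1,\dots,s_r)$. Its coefficient of $u^{d_j}$ is $\lambda_j\theta_j$, where*

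$$\theta_j=\sum_{k\ne j}\frac{d_k(z_j+z_k)}{\tau_j-\tau_k},\qquad z_j=\frac{s_jc_j}{d_j\lambda_j}.\tag{4.8}$$

*Proof.* In chart $j$ we have $M_j=1+\kappa_ju+O(\delta^2)$, where $\kappa_j=s_j\sum_{k\ne j}d_k/(\tau_j-\tau_k)$. For $k\ne j$ we have $\psi_k(u_k)=d_kz_k/(\tau_j-\tau_k)+O(\delta^2)$. Substituting in (4.6) gives (4.7) with

$$D_j=\kappa_j\Bigl(u\gamma_j-\frac{u^2\gamma_j'}{d_j}\Bigr)+\lambda_ju^{d_j}\sum_{k\ne j}\frac{d_kz_k}{\tau_j-\tau_k}.$$

In the parentheses the terms of degree $d_j+1$ cancel, and the coefficient of $u^{d_j}$ is $c_j/d_j$. ∎

## 5. Two-Sided Deformations

A line can be bent into a circle in two opposite directions, and it is almost never the best fit among lines and circles. We need a general form of this observation.

Let $c_j^\perp$ be the part of $c_j$ orthogonal to $a_j$. On configurations of given degrees we consider the finitely many *test functions*

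$$\beta_j=|a_j|^{1/d_j-1}c_j^\perp,\qquad \beta_j\pm\beta_k\ \ (j\ne k),\qquad \frac{a_{j_1}\wedge\dots\wedge a_{j_m}}{|a_{j_1}|\cdots|a_{j_m}|}.$$

They are smooth and semialgebraic. They depend only on the top two coefficients of the components, and they are invariant under increasing affine changes of each parameter.

**Definition 5.1.** A tuple of polynomial maps $D=(D_1,\dots,D_r)$ is a *two-sided velocity* of a $d$-limit $S$ if, for all small $h$ of both signs, there are $d$-limits $S_h$ with

$$\operatorname{dist}\bigl(\gamma_j(u)+hD_j(u),S_h\bigr)=O(h^2)$$

for all $j$, uniformly for bounded $u$. We call $S$ *movable* if it has a two-sided velocity of one of the following kinds:

(i) $\deg D_j\le d_j+1$ for all $j$, and for some $j$ the coefficient of $u^{d_j+1}$ is not a multiple of $a_j$;

(ii) $\deg D_j\le d_j$ for all $j$, and some test function $f$ satisfies $f(S)=0$ and $df(D)\ne0$.

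We say that $S$ is *well supported* by $\mathcal P$ if nearest points $Q_i\in S$ to the $P_i$ can be chosen so that each component contains $K$ distinct points $Q_i$ lying on no other component.

**Theorem 5.2** (movable configurations are exceptional). *Let $d\ge2$, let $\mu$ have bounded support, and let $0<\eta\le1$. For almost every $\mathcal P\in\mathbb R^{Nn}$, no optimal configuration for*

$$\mu_{\mathcal P}=(1-\eta)\mu+\eta\,\nu_{\mathcal P}\tag{5.1}$$

*is both movable and well supported by $\mathcal P$.*

We use Alexandrov's theorem [17, Theorem 14.25]. For a finite convex function $\varphi$ and almost every $x$, there is a symmetric matrix $H$ such that

$$\partial\varphi(x+\zeta)=\nabla\varphi(x)+H\zeta+o(|\zeta|),\qquad \varphi(x+\zeta)=\varphi(x)+\nabla\varphi(x)\cdot\zeta+\tfrac12\zeta\cdot H\zeta+o(|\zeta|^2).$$

*Proof.* Fix the degrees, the component $j(i)$ containing each $Q_i$, the kind of velocity, and in case (ii) the test function $f$. There are finitely many choices. Let $Z$ be the semialgebraic set of all $(S,u_1,\dots,u_n)$ with these degrees, subject to $f(S)=0$ in case (ii). Map it to $\mathcal Q=(\gamma_{j(i)}(u_i))_i$.

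The set $Z$ is a finite union of smooth manifolds on which this map has constant rank [18, Chapter 9]. So $Z$ is covered by countably many pieces, each mapped submersively onto an embedded manifold $\mathcal Y\subset\mathbb R^{Nn}$. It suffices to treat one piece.

Let $S$ be movable and well supported, and represented in this piece. We claim that $\xi=(D_{j(i)}(u_i))_i$ is not tangent to $\mathcal Y$ at $\mathcal Q$. Otherwise there are polynomial maps $E_j$ of degree at most $d_j$, with $df(E)=0$ in case (ii), such that $(D_j-E_j)\wedge\gamma_j'$ vanishes at $K$ points for each $j$. Its degree is at most $2d<K$, so it vanishes identically. Thus $D_j-E_j=R_j\gamma_j'$ with a scalar rational function $R_j$.

In case (i), comparing leading coefficients gives a contradiction. In case (ii), $R_j$ is an affine function plus $O(1/u)$. So $D_j-E_j$ changes the top two coefficients exactly as an infinitesimal affine change of parameter does. Hence $df(D)=df(E)=0$, again a contradiction. The claim follows.

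Now put $\lambda=n(1-\eta)/\eta$ and

$$B(\mathcal P;S,\mathcal Q)=\mathcal P\cdot\mathcal Q-\tfrac12|\mathcal Q|^2-\tfrac\lambda2\mathcal F_\mu(S).$$

Let $\varphi(\mathcal P)$ be the maximum of $B$ over all $d$-limits $S$ and all $\mathcal Q\in S^n$. The maximizers are the optimal configurations for $\mu_{\mathcal P}$ with their nearest points. The function $\varphi$ is convex, and every maximizing $\mathcal Q$ lies in $\partial\varphi(\mathcal P)$.

Suppose that the exceptional $\mathcal P$ belonging to our piece have positive outer measure. Choose one that is a point of outer density and at which Alexandrov's expansions hold. Nearby exceptional points approach it from every direction, and they have subgradients in $\mathcal Y$. Hence the range of $H$ lies in $T_{\mathcal Q}\mathcal Y$. Choose $\zeta\perp T_{\mathcal Q}\mathcal Y$ with $\zeta\cdot\xi=1$. Then

$$\varphi(\mathcal P+t\zeta)=\varphi(\mathcal P)+t\zeta\cdot\mathcal Q+o(t^2).\tag{5.2}$$

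On the other hand, there are $\mathcal Q_h=\mathcal Q+h\xi+O(h^2)$ in $S_h^n$. The points of $S$ nearest to points of the support of $\mu$ have bounded parameters. Moving them along $D$ in the same way gives

$$\varphi(\mathcal P)\ge B(\mathcal P;S_h,\mathcal Q_h)\ge\varphi(\mathcal P)+Lh-Ch^2$$

for some constant $L$. Both signs of $h$ are allowed, so $L=0$. Therefore

$$\varphi(\mathcal P+t\zeta)\ge\varphi(\mathcal P)+t\zeta\cdot\mathcal Q+th-Ch^2+O(|t|h^2).$$

Taking $h=t/(2C)$ contradicts (5.2). ∎

## 6. Degrees Two, Three, Four, and Six

Every $1$-limit is a line, so Theorem 3.3 settles $d=1$. In this section $d\in\{2,3,4,6\}$.

**Lemma 6.1** (no wasted degree). *Every configuration of cost less than $d$ is a $(d-1)$-limit. If $\mathcal F_\mu^*>0$, every optimal configuration is reduced and has cost $d$.*

*Proof.* A configuration of cost at most five is covered by Lemma 4.3(b) or (c), unless its degrees are $(2,2)$. In that case $d=6$, and Lemma 4.3(a) applies.

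Let $S$ be optimal. Take one proper curve for each Zariski closure occurring in $S$, and call the resulting configuration $\bar S$. It contains $S$. If $S$ is not reduced or has cost less than $d$, then $\bar S$ has cost less than $d$. So $\bar S$ is a $(d-1)$-limit, and it is optimal. Since $\mathcal F_\mu^*>0$, some point $P$ of the support of $\mu$ lies outside $\bar S$. Now (3.2) gives

$$\mathcal F_\mu^*\le\mathcal F_\mu(\bar S\cup\{P\})<\mathcal F_\mu(\bar S),$$

a contradiction. ∎

**Theorem 6.2** (splittings are movable). *For $d\in\{2,3,4,6\}$, every $d$-limit of cost $d$ with at least two components is movable.*

*Proof.* By Theorem 4.2 the coefficients $c_j$ can be varied freely. If $\beta_j$ or $\beta_j\pm\beta_k$ vanishes, varying $c_j$ orthogonally to $a_j$ gives a velocity of kind (ii). So assume that none of these functions vanishes.

Call a list of degrees with maximum $m$ *balanced* if every entry smaller than $m$ is at most $m/2$, and either $m$ is even or all entries are odd. For such a list take $\varepsilon=h^m$. Put $q_j=h$ when $d_j=m$, and otherwise take a real root $q_j=O(h^2)$ of $q_j^{d_j}=\varepsilon$. This is possible for both signs of $h$. Among lists with sum at most five, and pairs with sum six, only $(2,3)$ is unbalanced. We use two moves.

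*Gluing everything.* Suppose that the degrees are balanced and that $S$ has a skeleton as in Lemma 4.3(c). Then (4.3) gives a velocity of kind (i).

*Gluing a pair.* Suppose that $\gamma_j,\gamma_k$ have balanced degrees and parallel leading vectors, which point the same way if both degrees are even. The pair has a skeleton $\pm\Pi v$ with $|\tau_j-\tau_k|=1$, so that $|s_j|^{d_j}=|a_j|$ and $|s_k|^{d_k}=|a_k|$. Replace the pair by its glued curve $\Gamma_\varepsilon$. This curve has degree $d_j+d_k$ and leading vector parallel to $a_j$. If both degrees are even, that vector points the same way as $a_j$.

By (4.8),

$$\theta_j-\theta_k=\frac{(d_j+d_k)(z_j+z_k)}{\tau_j-\tau_k}.$$

Up to $O(h^2)$, its part orthogonal to $v$ is $h$ times a fixed nonzero multiple of $\beta_j$, $\beta_k$, or $\beta_j\pm\beta_k$. So Lemma 4.5 gives a velocity of kind (ii) for the test function $a_j\wedge a_k/(|a_j||a_k|)$, provided that the new configuration is a $d$-limit.

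*Case 1: $\rho=1$.* Here $\sum d_j=d$.

- If all degrees are odd, glue any pair. The result is a single curve or has a component of odd degree.
- If all degrees are even, the leading vectors point the same way by Lemma 4.3(d). Gluing any pair preserves this.
- If both parities occur, some component is a line, since otherwise $d=5$ or $d\ge7$. Glue that line to a component of even degree. The glued curve has odd degree.

In each case the result is a $d$-limit by Lemma 4.3(b).

*Case 2: $\rho\ge2$ and at most one degree is even.* Here $\sum d_j\le5$, and either $\rho=2$, or $\rho=3$ and $r\le4$. By Lemma 4.3(c), all configurations with these degrees and this $\rho$ are $d$-limits.

If some $\rho$ of the $a_j$ are dependent, take a minimal dependent subset of them. Move one of its members out of the span of that subset, within the span of all the $a_j$. This gives a velocity of kind (ii) for the wedge product of the subset.

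Otherwise we can glue everything, unless the degrees are $(d_1,d_2)=(2,3)$. In that case replace $\gamma_1$ by $\gamma_1+hu^3a_2$. Two cubics with parallel leading vectors form a $6$-limit, and the velocity is of kind (i).

*Case 3: $\rho\ge2$ and two degrees are even.* Degrees $(2,2)$ would give cost five. So the degrees are $(1,2,2)$, with $\rho=2$ and $d=6$, and (4.4) holds. If the $a_j$ are pairwise independent, glue everything. Otherwise glue a pair with parallel leading vectors. If this is the pair of parabolas, (4.4) shows that they point the same way. The result has two components of total degree five, so it is a $6$-limit by Lemma 4.3(a). ∎

To apply Theorem 5.2 we need enough data near every component. We supply them ourselves.

**Lemma 6.3** (pinning). *Let $\mathcal F^*_\mu>0$ and let $S$ be optimal for $\mu$. Let $\mathcal P^0$ consist of $K$ distinct points on each component of $S$, none of them on another component. Fix $0<\eta<1$ in (5.1). Consider optimal configurations for a sequence of distributions converging to $\mu_{\mathcal P^0}$. Along a subsequence, each of their components has a complete limit, and these limits together form $S$.*

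*Proof.* The configuration $S$ minimizes both terms of $\mathcal F_{\mu_{\mathcal P^0}}$. Hence every optimal configuration for $\mu_{\mathcal P^0}$ contains all the $P_i^0$. By Lemmas 6.1 and 4.4, it equals $S$.

Pass to a subsequence in which the number of components is constant, and each component either has a complete limit or leaves every bounded set. Not all can leave, since the objective stays bounded. The limits together form a $d$-limit. By (2.1) and dominated convergence it is optimal for $\mu_{\mathcal P^0}$, so it is $S$.

If a component did leave, the others would have cost less than $d$. They would form $(d-1)$-limits by Lemma 6.1, and then $S$ would be a $(d-1)$-limit too. This is impossible because $\operatorname{cost}(S)=d$. ∎

*Proof of Theorem 2.2(a).* After a small change in both metrics, we may assume that $\mu$ has bounded support and a nonzero absolutely continuous part. Then $\mathcal F^*_\mu>0$ by Theorem 3.3. Choose $S$ and $\mathcal P^0$ as in Lemma 6.3, and take $\eta$ small.

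For $\mathcal P$ near $\mathcal P^0$, every optimal configuration for $\mu_{\mathcal P}$ is well supported by $\mathcal P$. To see this, let $\mathcal P\to\mathcal P^0$ and apply Lemma 6.3. The limit of any given component includes some $\gamma_j$. For the $K$ indices $i$ with $P_i^0\in\gamma_j$, the nearest points tend to $P_i^0$, while all the other components stay away from $P_i^0$.

Choose such a $\mathcal P$ outside the null set of Theorem 5.2. By Lemma 6.1 and Theorem 6.2, an optimal configuration for $\mu_{\mathcal P}$ is a single curve.

Now apply Lemma 6.3 again, to $\mu_{\mathcal P}$ and this curve, with another small weight. For all distributions near the resulting one, optimal configurations have only one component. So the resulting distribution is stably solvable. As the two weights tend to zero, it approaches $\mu$ in both metrics. ∎

## 7. Megaspace and the Remaining Degrees

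### Illustrative Example

The parabola $y=x^2$ and the cubic $x=|y|^{2/3}$ together form a limit of quintics. To be joined into one curve, they must meet far away. High up, the cubic lies to the right of both arms of the parabola. A slight tilt of the parabola to the right creates a distant crossing, but a tilt to the left does not. Data that pull the parabola to the left should therefore keep the two curves apart. We now prove a statement of this kind in all the remaining degrees.

### One-Sided Configurations

For odd $b\ge3$ define, in the plane of the first two basis vectors $e_1,e_2$,

$$\gamma_\pm=(u+1,\ \pm u^2),\qquad \gamma_1=\bigl((u+1)^{b-1},\ u^b\bigr),\qquad \gamma_2=\bigl(2(u+1)^{b-1},\ u^b\bigr).\tag{7.1}$$

Table 2 assigns to each $d\notin\{1,2,3,4,6\}$ a configuration $S$ and a distinguished index $*$.

**Table 2.**

| $d$ | $b$ | $S$ | $*$ |
|---|---|---|---|
| odd, $d\ge5$ | $d-2$ | $(\gamma_+,\gamma_1)$ | $1$ |
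| $d\equiv0\pmod4$, $d\ge8$ | $d/2-1$ | $(\gamma_+,\gamma_1,\gamma_2)$ | $1$ |
| $d\equiv2\pmod4$, $d\ge10$ | $d/2-2$ | $(\gamma_+,\gamma_-,\gamma_1,\gamma_2)$ | $-$ |

Each curve in (7.1) is proper, because its two coordinates have coprime degrees. Their closures are distinct. So $S$ is reduced and has cost $d$. It is a $d$-limit by Lemma 4.3(b).

**Theorem 7.1** (one-sided turning). *Let $\Gamma\in\mathbb M_d$ tend to the configuration $S$ of Table 2. Far enough along the sequence, $\Gamma$ is the glued curve (4.6) of a $d$-limit $\tilde S=(\tilde\gamma_j)$ with the same degrees as $S$ and with parallel leading vectors. Moreover $\tilde\gamma_j\to\gamma_j$, and*

$$(\theta_+-\theta_*)\cdot e_1\ge\delta/C,\tag{7.2}$$

$$\operatorname{dist}(X,\tilde S)\le C\delta(1+|X|)\quad\text{for all }X\in\Gamma.\tag{7.3}$$

*Here the $\theta_j$ are computed for $\tilde S$ by (4.8).*

We prove this in the appendix, and first show that it prevents a best fit.

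### An Edge of the Megaset

Let $\mathfrak M\subset\mathbb R^{Nn}$ be the *megaset* of all $n$-tuples that lie on a curve from $\mathbb M_d$. Tuples on $d$-limits belong to its closure $\overline{\mathfrak M}$. Fitting the sample $\mathcal P$ amounts to projecting $\mathcal P$ onto $\mathfrak M$ [8, Section 8].

**Lemma 7.2.** *Let $\mathcal Q\in\overline{\mathfrak M}$. Let $\Psi$ be smooth near $\mathcal Q$, with $\Psi(\mathcal Q)=0$ and $\Psi\ge0$ on $\mathfrak M$ near $\mathcal Q$. For small $\eta>0$, the only point of $\overline{\mathfrak M}$ nearest to $\mathcal P=\mathcal Q-\eta\nabla\Psi(\mathcal Q)$ is $\mathcal Q$.*

*Proof.* For all $\mathcal Q'\in\overline{\mathfrak M}$ we have $\nabla\Psi(\mathcal Q)\cdot(\mathcal Q'-\mathcal Q)\ge-C|\mathcal Q'-\mathcal Q|^2$. Near $\mathcal Q$ this is Taylor's formula, and elsewhere it is trivial. Hence

$$|\mathcal Q'-\mathcal P|^2-|\mathcal Q-\mathcal P|^2\ge(1-2C\eta)|\mathcal Q'-\mathcal Q|^2.\qquad∎$$

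*Proof of Theorem 2.2(b).* Choose $K$ distinct points $Q_i=\gamma_{j(i)}(u_i)$ on each component of $S$, each having only one preimage in the whole configuration. Only finitely many points are excluded by this requirement.

*Step 1: a coordinate across the edge.* Vary the $u_i$, and vary the components slightly without raising their degrees. Normalize the parameters so that the second coordinate of component $j$ has leading coefficient $\pm1$ and no term of degree $d_j-1$.

The map from these variables to the megapoint is an immersion at our configuration. Indeed, if a variation $E_j$ is tangent to $\gamma_j$ at $K$ points, then $E_j\wedge\gamma_j'\equiv0$. Since $\gamma_j'$ has no complex zeros, $E_j$ is an affine function times $\gamma_j'$. The normalization then forces $E_j=0$.

So these megapoints form a manifold $\mathcal Y$ through $\mathcal Q$. The slopes $(a_j\cdot e_1)/(a_j\cdot e_2)$ are smooth functions on $\mathcal Y$. Let $\Psi$ be the slope of component $+$ minus that of component $*$, extended smoothly to a neighborhood of $\mathcal Q$.

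*Step 2: the megaset lies on one side.* Let $\mathcal Q'\to\mathcal Q$ lie on curves $\Gamma\in\mathbb M_d$. By Lemmas 3.2 and 4.4, a subsequence has complete limit $S$. Completeness and Lemma 4.5 give

$$Q_i'=\tilde\gamma_{j(i)}(\tilde u_i)+D_{j(i)}(\tilde u_i)+O(\delta^2),\qquad \tilde u_i\to u_i.\tag{7.4}$$

The leading vectors of $\tilde S$ are parallel, so $\Psi$ vanishes at $(\tilde\gamma_{j(i)}(\tilde u_i))_i$. Also

$$\nabla\Psi(\mathcal Q)\cdot\bigl(D_{j(i)}(u_i)\bigr)_i=(\theta_+-\theta_*)\cdot e_1+o(\delta).\tag{7.5}$$

By (7.2), $\Psi(\mathcal Q')>0$ eventually along the subsequence. Hence $\Psi\ge0$ on $\mathfrak M$ near $\mathcal Q$.

Take $\mathcal P$ from Lemma 7.2 and put $\mu=\nu_{\mathcal P}$. On any optimal configuration for $\mu$, the only point nearest to $P_i$ is $Q_i$. By Lemma 4.4, $S$ is the only optimal configuration.

*Step 3: stability.* Suppose that distributions $\mu'\to\mu$ have best-fitting curves $\Gamma$. By (2.1), a subsequence has complete limit $S$. We will show that $\tilde S$ fits $\mu'$ strictly better than $\Gamma$ does.

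Pass to a subsequence with $D_j/\delta\to\bar D_j$. Realize $\mu'$ and $\mu$ by random points $X'\to X$ converging in mean square. Along a further subsequence, they converge almost surely and are dominated by a square integrable variable. Put

$$G=\frac{\operatorname{dist}(X',\tilde S)^2-\operatorname{dist}(X',\Gamma)^2}{\delta}.$$

By (7.3), $G\le C(1+|X'|^2)$. On the event $X=P_i$, a point of $\Gamma$ nearest to $X'$ tends to $Q_i$, so it has the form (7.4). Comparing it with $\tilde\gamma_{j(i)}(\tilde u_i)$ gives

$$\limsup G\le2(P_i-Q_i)\cdot\bar D_{j(i)}(u_i).$$

Fatou's lemma, (7.5), and (7.2) now yield

$$\limsup\frac{\mathcal F_{\mu'}(\tilde S)-\mathcal F_{\mu'}(\Gamma)}{\delta}\le-\frac{2\eta}{n}\,\nabla\Psi(\mathcal Q)\cdot\bigl(\bar D_{j(i)}(u_i)\bigr)_i<0.$$

Since $\tilde S$ is a $d$-limit, this contradicts Theorem 3.3. So $\mu$ is stably unsolvable. ∎

## 8. A Single Outlier

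*Proof of Theorem 2.3.* Put $m=d-1$ and $\gamma(u)=((u+1)^{m-1},u^m)$. Choose $n-1\ge K$ distinct points $Q_i=\gamma(u_i)$ off the axis $\mathbb Re_2$, each with only one preimage. Let $Q_n=0$, which lies outside the Zariski closure of $\gamma$.

As in Step 1 above, the megapoints with $n-1$ points on a nearby curve of degree $m$, and with the last point free, form a manifold $\mathcal Y$ through $\mathcal Q$. By (3.2), $\mathcal Y\subset\overline{\mathfrak M}$.

Let $\mathcal Q'\to\mathcal Q$ lie on curves $\Gamma\in\mathbb M_d$, and pass to a complete limit. By Bézout's theorem it has a component $\gamma\circ p$, and it has another component through the origin. Its cost is at most $d$, so it consists of $\gamma$ and the axis $\mathbb Re_2$.

Use the chart of $\gamma$ as the parameter $t$. The parameters of $Q_1',\dots,Q_{n-1}'$ tend to the $u_i$, and $Q_n'=\Gamma(1/s)$ with $s\to0$. Thus $\Gamma(t)-Q_n'$ is $1-st$ times a polynomial map of degree $m$ tending to $\gamma$. Substituting $t=u/(1-su/m)$ gives

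$$\Gamma=Q_n'+\frac{1-(m+1)su/m}{(1-su/m)^{m+1}}\,\tilde\gamma(u)=Q_n'+\tilde\gamma(u)-\varepsilon u^2\gamma(u)+o(\varepsilon).$$

Here $\tilde\gamma\to\gamma$ has degree $m$, and $\varepsilon=(m+1)s^2/(2m)$ is positive. Hence

$$\mathcal Q'=\tilde{\mathcal Q}+\varepsilon\xi+o(\varepsilon),\qquad \tilde{\mathcal Q}\in\mathcal Y,$$

where $\xi_i=-u_i^2\gamma(u_i)$ for $i<n$ and $\xi_n=0$.

The vector $\xi$ is not tangent to $\mathcal Y$. Indeed, $u^2\gamma\wedge\gamma'$ has degree exactly $2m<K$, whereas $E\wedge\gamma'$ has smaller degree whenever $\deg E\le m$. Choose a smooth $\Psi$ vanishing on $\mathcal Y$ with $\nabla\Psi(\mathcal Q)\cdot\xi=1$. Then $\Psi(\mathcal Q')=\varepsilon+o(\varepsilon)>0$, so Lemma 7.2 applies and gives a sample $\mathcal P$.

If samples $\mathcal P'\to\mathcal P$ had nearest points $\mathcal Q'\in\mathfrak M$, then $\mathcal Q'\to\mathcal Q$. Along a subsequence,

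$$|\mathcal P'-\tilde{\mathcal Q}|^2-|\mathcal P'-\mathcal Q'|^2=-2\eta\varepsilon+o(\varepsilon)<0.$$

This is impossible because $\tilde{\mathcal Q}\in\overline{\mathfrak M}$. ∎

In this example one component serves a single data point. In degrees $2,3,4,6$ failures are generally of this nature. By Theorem 5.2 with $\eta=1$, Lemma 6.1, and Theorem 6.2, for almost every sample with a positive infimum, no optimal configuration with several components is well supported.

## Appendix

We prove Theorem 7.1.

### Normal Form

The proof of Theorem 4.2 gives a skeleton $\Lambda$, in the given charts, with $\deg(\Gamma-\Lambda)<d$. Since $\sum d_j=d$, we can write $\Lambda=\alpha\Pi v$ with $|v|=1$ and $v\to e_2$. The vectors (4.1) are $\lambda_jv\to a_j$.

The partial fraction expansion of $(\Gamma-\Lambda)/\Pi$ gives unique polynomial maps $\tilde\gamma_j^\flat$, of degree less than $d_j$, for which (4.2) holds. In chart $j$, the map $\tilde\gamma_j^\flat$ is the Taylor polynomial of $\Gamma/M_j$. Since $M_j\to1$, it tends to $\gamma_j^\flat$. Put $\tilde\gamma_j=\lambda_jvu^{d_j}+\tilde\gamma_j^\flat$. The configuration $\tilde S$ has a skeleton, so it is a $d$-limit.

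Multiplying the $s_j$ by factors tending to one, we may assume that $\lambda_-=-1$ and that all other $\lambda_j$ equal $1$. This changes neither the $\theta_j$ nor the set $\tilde S$. Recall that

$$\lambda_j=\alpha s_j^{d_j}\Pi_j(\tau_j).\tag{A.1}$$

### Comparison of Scales

Put $\Delta_j=\min_{k\ne j}|\tau_j-\tau_k|$ and $\delta_j=|s_j|/\Delta_j$, so that $\delta=\max\delta_j$. Call the interval $|t-\tau_j|\le\Delta_j/2$ *zone $j$*. There $M_j$ lies between two positive constants, and $M_j=1+O(\delta|u_j|)$.

If $\tau_k$ is a center nearest to $t$, then $|t-\tau_l|\ge|\tau_k-\tau_l|/2$ for all $l$, so $|M_k(t)|\ge2^{-d}$. If also $|t-\tau_k|\ge\Delta_k/2$, then (4.6) gives

$$|y(t)|\ge\delta_k^{-d_k}/C.\tag{A.2}$$

A center nearest to the center of a parabola belongs to a component of degree $b$. This is clear in the first two rows of Table 2. In the third row, (A.1) shows that $(t-\tau_1)(t-\tau_2)$ has opposite signs at $\tau_+$ and $\tau_-$. So $\tau_1$ or $\tau_2$ separates them.

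Apply (A.2) at the midpoint between $\tau_\pm$ and its nearest center $\tau_k$. This point lies in zone $\pm$, so $|y|\le C\delta_\pm^{-2}$ there. Hence $\delta_\pm^2\le C\delta_k^b$. We conclude that

$$\delta_j^{d_j}\le C\delta^b\ \text{ for all }j,\qquad \delta_\pm=o(\delta).\tag{A.3}$$

### Proof of (7.2)

Write $T=(\theta_+-\theta_*)\cdot e_1$. We compute $T$ from (4.8), omitting terms that are $o(\delta)$. By (A.3), we may replace $z_\pm$ by zero. We may also replace $bz_1\cdot e_1$ by $s_1$, and $bz_2\cdot e_1$ by $2s_2$. Put $p=2/b$.

*First row.* By (A.1), both $s_1$ and $\tau_+-\tau_1$ have the sign of $\alpha$. Therefore

$$T=\frac{(1+p)s_1}{\tau_+-\tau_1}=(1+p)\delta.$$

*Second row.* After an affine change of $t$, let $\tau_1=0$, $\tau_2=1$, and $\tau_+=x$. Put $\omega=|\alpha|^{-1/b}$. By (A.1), the sign $\sigma$ of $\alpha$ is the sign of $x(x-1)$, and

$$s_1=-\sigma\omega|x|^{-p},\qquad s_2=\sigma\omega|x-1|^{-p}.$$

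Thus

$$T=s_1\frac{1+p+x}{x}+2s_2\frac{x}{x-1}=\omega(2U-V),$$

where

$$U=\frac{|x|}{|x-1|^{1+p}},\qquad V=\operatorname{sign}(x-1)\,\frac{1+p+x}{|x|^{1+p}}.$$

We have $V>0$ only if $x>1$ or $x<-1-p$. In these cases the inequality $1+z\le e^z$ gives

$$\frac VU=\Bigl(1+\frac{1+p}x\Bigr)\Bigl(1-\frac1x\Bigr)^{1+p}\le1.$$

Hence $T\ge\omega U>0$. On the other hand,

$$\delta=\omega\max\left\{\frac{|x|^{-p}}{\min(1,|x|)},\ \frac{|x-1|^{-p}}{\min(1,|x-1|)}\right\}.$$

So $T/\delta$ is a positive continuous function of $x\ne0,1$. Its limits at $0$, $1$, and $\pm\infty$ are $1+p$, $2$, and $1$. It is therefore bounded below by a positive constant.

*Third row.* Again let $\tau_1=0$ and $\tau_2=1$. By (A.1), the numbers $s_2$ and $\tau_+(\tau_+-1)$ have the sign of $\alpha$, while $s_1$ and $\tau_-(\tau_--1)$ have the opposite sign. Exactly one of $\tau_\pm$ lies in $(0,1)$. Call it $x$, and call the other $x'$. For either sign of $\alpha$,

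$$T=|s_1|\Bigl(\frac1x-\frac1{x'}\Bigr)+2|s_2|\Bigl(\frac1{1-x}-\frac1{1-x'}\Bigr).$$

Both terms are positive. After dropping the factor $2$, the expression is symmetric under $t\mapsto1-t$, so we may assume $x'<0$. Then $\Delta_1=\min(x,|x'|)$ and $\Delta_2=1-x$, and

$$T\ge\delta_1+\delta_2\,\frac{x-x'}{1-x'}.$$

If $x\ge1/2$, the last fraction is at least $1/2$. If $x<1/2$, then $\Delta_2\ge\Delta_1$, and (A.1) gives

$$\frac{|s_2|}{|s_1|}=\Bigl(\frac{x|x'|}{(1-x)(1-x')}\Bigr)^p\le1,$$

so $\delta_2\le\delta_1$. In both cases $T\ge\delta/2$.

### Proof of (7.3)

Let $X=\Gamma(t)$ and $y=y(t)$. If $|u_j|\le1$ for some $j$, then $X=\tilde\gamma_j(u_j)+O(\delta)$, and we are done. Otherwise we will find $j$ and $u$ with

$$\lambda_ju^{d_j}=y,\qquad |X-\tilde\gamma_j(u)|\le C\delta|y|.\tag{A.4}$$

This suffices: we have $|\tilde\gamma_j(u)|\ge|y|/2-C$, so (A.4) implies $|y|\le C(1+|X|)$.

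The first equation in (A.4) gives $\tilde\gamma_j(u)=y[v+\psi_j(u)]$, which we compare with (4.6). Each $\psi_k$ is a polynomial in $1/u$ with bounded coefficients and no constant term. Outside the interior of zone $k$ we therefore have $\psi_k(u_k)=O(\delta)$.

If $t$ lies in zone $j$, take $u=u_jM_j^{1/d_j}$. Then $1/u-1/u_j=O(\delta)$, so $\psi_j(u)-\psi_j(u_j)=O(\delta)$, and (A.4) follows.

If $t$ lies in no zone, then $X=y[v+O(\delta)]$. By (A.2) and (A.3), $|y|\ge\delta^{-b}/C$. Take $j=1$ and the real root $u=y^{1/b}$. Then $\psi_1(u)=O(\delta)$, and (A.4) follows again. ∎

## References

[1] J. Hoschek, "Intrinsic parametrization for approximation," *Computer Aided Geometric Design*, vol. 5, pp. 27–31, 1988.

[2] C. F. Borges and T. Pastva, "Total least squares fitting of Bézier and B-spline curves to ordered data," *Computer Aided Geometric Design*, vol. 19, pp. 275–289, 2002.

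[3] W. Wang, H. Pottmann, and Y. Liu, "Fitting B-spline curves to point clouds by curvature-based squared distance minimization," *ACM Transactions on Graphics*, vol. 25, pp. 214–238, 2006.

[4] T. Hastie and W. Stuetzle, "Principal curves," *Journal of the American Statistical Association*, vol. 84, pp. 502–516, 1989.

[5] B. Kégl, A. Krzyżak, T. Linder, and K. Zeger, "Learning and design of principal curves," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 22, pp. 281–297, 2000.

[6] Y. Nievergelt, "A finite algorithm to fit geometrically all midrange lines, circles, planes, spheres, hyperplanes, and hyperspheres," *Numerische Mathematik*, vol. 91, pp. 257–303, 2002.

[7] Y. Nievergelt, "Fitting conics of specific types to data," *Linear Algebra and its Applications*, vol. 378, pp. 1–30, 2004.

[8] N. Chernov, Q. Huang, and H. Ma, "Does the best-fitting curve always exist?" *ISRN Probability and Statistics*, vol. 2012, Article ID 895178, 2012.

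[9] N. Chernov, *Circular and Linear Regression: Fitting Circles and Lines by Least Squares*, Chapman & Hall/CRC, 2011.

[10] V. de Silva and L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM Journal on Matrix Analysis and Applications*, vol. 30, pp. 1084–1127, 2008.

[11] Y. Qi, M. Michałek, and L.-H. Lim, "Complex best $r$-term approximations almost always exist in finite dimensions," *Applied and Computational Harmonic Analysis*, vol. 49, pp. 180–207, 2020.

[12] L. Caporaso and J. Harris, "Counting plane curves of any genus," *Inventiones Mathematicae*, vol. 131, pp. 345–392, 1998.

[13] R. Vakil, "The enumerative geometry of rational and elliptic curves in projective space," *Journal für die reine und angewandte Mathematik*, vol. 529, pp. 101–153, 2000.

[14] A. Gathmann, "Absolute and relative Gromov–Witten invariants of very ample hypersurfaces," *Duke Mathematical Journal*, vol. 115, pp. 171–203, 2002.

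[15] E. Malinvaud, *Statistical Methods of Econometrics*, North-Holland, 3rd edition, 1980.

[16] A. Schinzel, *Polynomials with Special Regard to Reducibility*, Cambridge University Press, 2000.

[17] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
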